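# Only Rectilinear Pairwise Relaxations Guarantee M-Stationarity under Cone Continuity, with Sharp Thresholds for the Butterfly Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study which constraint qualifications force limits of exact KKT points of relaxed mathematical programs with complementarity constraints to be M-stationary. For the butterfly relaxation with $t=o(r)$, we prove that MPCC-quasinormality suffices. We also give one problem, linear except for a convex quadratic constraint, that has a non-M-stationary limit for every such choice of parameters, although MPCC-RCRCQ holds there. Hence the convergence result announced under MPCC-CRSC is false.

We then consider all schemes that relax each complementarity pair separately by $C^1$ inequalities and keep the other constraints. Such a scheme guarantees M-stationarity under MPCC-CCP if and only if its normals eventually have exactly the M-stationary signs.

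Finally, we determine the shift $s$ of the butterfly that restores M-stationarity under MPCC-RCRCQ, when positivity is relaxed by $O(s+t)$. The condition $t^2=o(s)$ is necessary and sufficient for $C^2$ constraints that satisfy MFCQ once orthogonality is dropped. For analytic constraints, $t^2/r=o(s)$ is sufficient, and it is necessary when $s$ and $t$ are rational powers of $r$. No shift works for all $C^\infty$ constraints.

**Keywords:** nonlinear programming - MPCC - relaxation methods - M-stationarity - constraint qualification - CRSC - quasinormality

**AMS Subject Classification:** 90C30, 90C33, 49M37, 65K05

## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad h(x)=0,\quad 0\le G(x)\perp H(x)\ge 0, \tag{MPCC}$$

where $f,g,h,G,H$ are $C^1$ maps with values in $\mathbb R,\mathbb R^p,\mathbb R^m,\mathbb R^q,\mathbb R^q$.

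A relaxation method replaces the condition on each pair $(a,b)=(G_i(x),H_i(x))$ by smooth inequalities and follows KKT points as a parameter goes to zero. The method of Scholtes [18] uses $ab\le t$, and its limits may be only C-stationary. Kadrani, Dussault & Benchakroun [9] obtained M-stationary limits with

$$a,b\ge -t,\qquad (a-t)(b-t)\le 0. \tag{KDB}$$

Kanzow & Schwartz [11] obtained them under MPCC-CPLD with

$$a,b\ge 0,\qquad \varphi(b-t,a-t)\le 0, \tag{KS}$$

where $\varphi(u,v)=uv$ if $u+v\ge0$ and $\varphi(u,v)=-\frac12(u^2+v^2)$ otherwise. Ramos [16] showed that the cone-continuity property, MPCC-CCP, is enough for both methods; see also [3]. Lämmel & Shikhman [13] recently analysed a disjunctive description of the set (KS).

Migot, Haddou & Dussault [15] curved the edges of (KS). Their butterfly relaxation is

$$a,b\ge-\bar r,\qquad \varphi\big(b-w(a),\,a-w(b)\big)\le0,\qquad w(a)=s+t\,\theta\Big(\frac{a-s}{r}\Big). \tag{B}$$

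For $s=0$ and $t=o(r)$, they state that limits are M-stationary under a condition called MPCC-CRSC, and they point out that MPCC-CCP is not enough. The shift $s>0$ appears in their implementation, with the unproved remark that it does not change the behaviour of the method.

Our aim is to find how far the assumption on the limit can be weakened, for (B) and for any other shape. For (B), the usual constraint qualifications fall into two groups.

- MPCC-LICQ, MFCQ, CRCQ and CPLD imply MPCC-quasinormality, which we prove sufficient.
- MPCC-RCPLD, CRSC, CCP and the local error bound follow from the relaxed constant rank condition MPCC-RCRCQ (see [8, 19] and Section 2.3), which we prove insufficient when $s=0$.

In particular, Proposition 4.2 and Theorem 4.5 of [15] do not hold as stated. Moreover, the shift does change the behaviour, as Table 1 shows.

| Condition at the limit | Constraints | M-stationarity is guaranteed |
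|---|---|---|
| MPCC-quasinormality | $C^1$ | for every shift |
| MPCC-RCRCQ | $C^2$, with MFCQ for $g\le0$, $h=0$, $G,H\ge0$ | if and only if $t^2=o(s)$ |
| MPCC-RCRCQ | analytic | if $t^2/r=o(s)$; only then, if $s,t$ are rational powers of $r$ |
| MPCC-RCRCQ | $C^\infty$ | for no shift |

*Table 1: The scheme (B) with $0<t=o(r)$, $\bar r=O(s+t)$ and all parameters tending to zero.*

No other curved shape recovers the theorem of Ramos. We prove its converse: a pairwise scheme that guarantees M-stationarity under MPCC-CCP must have exact M-stationary normals, as (KDB) and (KS) do. All our counterexamples consist of exact KKT points, so they are unrelated to the loss caused by inexact solves in [12].

Section 2 collects the constraint qualifications and two estimates. Section 3 defines the schemes. Section 4 treats the butterfly, then its shift, then arbitrary pairwise schemes.

**Notations:** The norm $|\cdot|$ is Euclidean. For a map $c$, the matrix $\nabla c(x)$ has the gradients $\nabla c_j(x)$ as columns, and $c_J=(c_j)_{j\in J}$. Statement numbers in [15] refer to its 2016 version.

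## 2 Preliminaries

### 2.1 Non-Linear Programming

Consider a $C^1$ system

$$c_j(x)\le0\ (j\in I),\qquad c_j(x)=0\ (j\in E), \tag{1}$$

with $c(x^*)=0$. Let $\operatorname{res}(x)\ge0$ be its largest constraint violation at $x$, and set

$$\Lambda=\{\lambda\mid\lambda_I\ge0\},\qquad K(x)=\nabla c(x)\Lambda,\qquad J=E\cup\{j\in I\mid-\nabla c_j(x^*)\in K(x^*)\}.$$

A vector $\lambda\in\Lambda$ is *abnormal* if $\nabla c(x^*)\lambda=0$.

**Definition 2.1.** At $x^*$, system (1) satisfies

(a) *MFCQ* if $0$ is the only abnormal vector;

(b) *quasinormality* if there is no abnormal $\lambda\ne0$ with a sequence $y^k\to x^*$ such that $\lambda_jc_j(y^k)>0$ for all $k$ and all $j\in\operatorname{supp}\lambda$;

(c) *CRSC* [2] if $\nabla c_J(x)$ has constant rank near $x^*$;

(d) *CCP* [4] if $\limsup_{x\to x^*}K(x)\subseteq K(x^*)$.

It is known that CRSC implies CCP [4] and that CPLD implies quasinormality [5]. The next lemma puts the local structure found in [2] into the form that we need.

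**Lemma 2.1.** *Let CRSC hold at $x^*$, and let $B\subseteq J$ index a basis of the columns of $\nabla c_J(x^*)$. There are a $C^1$ map $\Psi$ with $\Psi(0)=0$ and a constant $C$ such that the following hold for $x$ near $x^*$.*

*(a) $c_J(x)=\Psi(c_B(x))$, and $\Psi$ is $C^2$ or analytic if $c$ is. Every abnormal $\lambda$ is supported in $J$ and satisfies $\nabla\Psi(0)\lambda_J=0$.*

*(b) $|c_B(x)|\le C\operatorname{res}(x)$.*

*(c) $|\nabla\Psi(c_B(x))\lambda_J|\le C|\nabla c(x)\lambda|$ for all $\lambda\in\Lambda$.*

*Proof.* (a) Complete $u=c_B(x)$ by affine functions $v$ to local coordinates $(u,v)$. Constant rank gives $\partial_vc_J=0$, so $c_J=\Psi(u)$. Let $\lambda$ be abnormal. If $j\in I$ and $\lambda_j>0$, then $-\nabla c_j(x^*)\in K(x^*)$, so $j\in J$. Thus $\nabla c_B(x^*)\nabla\Psi(0)\lambda_J=0$, and $\nabla c_B(x^*)$ is injective.

(b) Each $j\in J\cap I$ lies in the support of an abnormal vector. Their sum $\hat\lambda$ is positive on $J\cap I$, and $\hat\lambda^Tc(x)=o(|c_B(x)|)$ by (a). Since $|c_j|\le-c_j+2\operatorname{res}$ on $I$ and $|c_j|\le\operatorname{res}$ on $E$,

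$$\sum_{j\in J\cap I}\hat\lambda_j|c_j(x)|\le-\hat\lambda^Tc(x)+O(\operatorname{res}(x)).$$

Hence $|c_B(x)|\le|c_J(x)|\le O(\operatorname{res}(x))+o(|c_B(x)|)$, which gives (b).

(c) For $j\notin J$, Farkas' lemma gives $d^j$ in the polar of $K(x^*)$ with $\nabla c_j(x^*)^Td^j<0$. Their sum $d$ satisfies all these strict inequalities and is orthogonal to the columns of $\nabla c_J(x^*)$.

Let $d(x)$ be the projection of $d$ onto $\ker\nabla c_J(x)^T$. It is continuous by constant rank. So, for some $\epsilon>0$, we have $\nabla c_j(x)^Td(x)\le-\epsilon$ for all $j\notin J$ and $x$ near $x^*$. Therefore

$$\epsilon\sum_{j\notin J}\lambda_j\le|d|\,|\nabla c(x)\lambda|.$$

It follows that $\nabla c_J(x)\lambda_J=\nabla c_B(x)\nabla\Psi(c_B(x))\lambda_J$ is $O(|\nabla c(x)\lambda|)$. We conclude because $\nabla c_B(x)$ is uniformly injective near $x^*$. □

The second estimate is a version of the Bochnak–Łojasiewicz inequality [6] for several functions, proved by the classical curve argument.

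**Lemma 2.2.** *Let $\Psi$ be analytic near $0$ with $\Psi(0)=0$. For all $u$ near $0$ and all $\lambda$ such that $\lambda_j\Psi_j(u)\ge0$ for every $j$,*

$$\lambda^T\Psi(u)\le2|u|\,|\nabla\Psi(u)\lambda|.$$

*Proof.* Suppose not. The violating pairs $(u,\lambda)$ with $|\lambda|=1$ form a semianalytic set whose closure contains a point $(0,\bar\lambda)$. By the curve selection lemma [14], there is an analytic curve $(u(\tau),\lambda(\tau))$ that starts at this point and lies in the set for small $\tau>0$. Along it $\lambda^T\Psi(u)>0$, so $u\not\equiv0$.

Let $\ell\ge1$ be the order of $u(\tau)$ at $0$. Each $\Psi_j(u(\tau))$ either vanishes identically or has order $\ell_j\ge\ell$. Summing over the indices of the second kind gives

$$\tau u'(\tau)^T\nabla\Psi(u)\lambda=\sum_j(\ell_j+o(1))\,\lambda_j\Psi_j(u)\ge(\ell-o(1))\,\lambda^T\Psi(u).$$

As $|\tau u'(\tau)|=(\ell+o(1))|u|$ and the pair violates the inequality, the left side is at most $\frac12(\ell+o(1))\lambda^T\Psi(u)$. This is a contradiction. □

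### 2.2 Mathematical Program with Complementarity Constraints

Let $\mathcal C=\{(a,b)\mid 0\le a\perp b\ge0\}$. Its limiting normal cone is given by

$$N(a,0)=\{0\}\times\mathbb R\ \ (a>0),\qquad N(0,b)=\mathbb R\times\{0\}\ \ (b>0),$$

$$N(0,0)=\{\nu\mid\nu_1\nu_2=0\text{ or }\nu\le0\}.$$

Fix a feasible point $x^*$. Let $\mathcal I_g$ index its active inequalities. Let $\mathcal I^{+0}$, $\mathcal I^{0+}$, $\mathcal I^{00}$ index the pairs with $G_i(x^*)>0$, with $H_i(x^*)>0$, and with both values zero. Denote by $K_M(x)$ the set of vectors

$$\sum_{i\in\mathcal I_g}\lambda_i^g\nabla g_i(x)+\nabla h(x)\lambda^h+\sum_{i=1}^q\big(\nu_{i1}\nabla G_i(x)+\nu_{i2}\nabla H_i(x)\big)$$

with $\lambda^g\ge0$ and $\nu_i\in N(G_i(x^*),H_i(x^*))$.

**Definition 2.2.** The point $x^*$ is *M-stationary* if $-\nabla f(x^*)\in K_M(x^*)$. It is *weakly stationary* if this holds with $N(0,0)$ replaced by $\mathbb R^2$.

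To each partition $(P_G,P_H,P_+)$ of $\{1,\dots,q\}$ with $\mathcal I^{0+}\subseteq P_G$ and $\mathcal I^{+0}\subseteq P_H$, we attach the system

$$g_{\mathcal I_g}\le0,\quad h=0,\quad G_{P_G}=0,\quad H_{P_H}=0,\quad -G_{P_+}\le0,\quad -H_{P_+}\le0. \tag{2}$$

It has the form (1), and $K_M(x)$ is the union of the cones $K(x)$ of these finitely many systems.

### 2.3 MPCC-Constraint Qualifications

**Definition 2.3.** The point $x^*$ satisfies

(a) *MPCC-quasinormality* if every system (2) is quasinormal at $x^*$;

(b) *MPCC-RCRCQ* [8] if, for all $I_1\subseteq\mathcal I_g$ and $I_2,I_3\subseteq\mathcal I^{00}$, the gradients of

$$g_{I_1},\quad h,\quad G_{\mathcal I^{0+}\cup I_2},\quad H_{\mathcal I^{+0}\cup I_3} \tag{3}$$

form a family of constant rank near $x^*$;

(c) *partition-wise CRSC* if every system (2) satisfies CRSC at $x^*$;

(d) *MPCC-CCP* [16] if $\limsup_{x\to x^*}K_M(x)\subseteq K_M(x^*)$.

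Condition (a) is the generalized quasinormality of [10]. The families tested in (c) have the form (3), so (b) implies (c). Since CRSC implies CCP, (c) implies (d). An adaptation of CRSC to complementarity constraints is also studied in [17].

The MPCC-CRSC of [15, Definition 2.11] likewise tests only families of the form (3), so it follows from MPCC-RCRCQ. We use (c) in our positive results because that definition, as written, is not a constraint qualification.

**Example 2.1.**

$$\min\ x_1-x_2\quad\text{s.t.}\quad x_1+x_2^2\le0,\quad 0\le x_1\perp x_2\ge0.$$

The origin is the only feasible point. It is not M-stationary, since $\nu=(-1-\lambda^g,1)\notin N(0,0)$.

In [15, Definition 2.11], two partitions require a relation $\lambda^g\nabla g+\nabla G=0$ or $\lambda^g\nabla g+\nabla H=0$ at the origin with $\lambda^g\ge0$, and neither exists. For the third partition, $-\nabla g(0)$, $\nabla G$ and $\nabla H$ all lie in $K_M(0)$. The tested family is thus $\{\nabla g,\nabla G,\nabla H\}$, which has rank 2 everywhere. So that condition holds at a minimizer that is not M-stationary.

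## 3 The Relaxation Methods

### 3.1 Pairwise Schemes

**Definition 3.1.** A *pairwise scheme* is a sequence of sets $S_k\subseteq\mathbb R^2$, each described by finitely many $C^1$ inequalities $\phi_{k,j}\le0$, such that

- every cluster point of a sequence $z^k\in S_k$ lies in $\mathcal C$;
- every point of $\mathcal C\setminus\{0\}$ lies in $S_k$ for all large $k$.

The relaxed programs are

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad \phi_{k,j}(G_i(x),H_i(x))\le0\ \ \forall i,j. \tag{$R_k$}$$

A *limit point of the scheme* is a limit of KKT points $x^k$ of $(R_k)$, where $k$ runs through an infinite set. Such a point is feasible for (MPCC).

For $z\in S_k$, let $N_k(z)$ be the convex cone generated by the gradients of the functions $\phi_{k,j}$ active at $z$. In the KKT conditions of $(R_k)$, pair $i$ contributes $\nu_{i1}\nabla G_i+\nu_{i2}\nabla H_i$ with $\nu_i\in N_k(G_i,H_i)$.

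**Definition 3.2.** A pairwise scheme is *rectilinear* if each $\bar z\in\mathcal C$ has a neighbourhood $U$ such that, for all large $k$, $N_k(z)\subseteq N(\bar z)$ for every $z\in U\cap S_k$.

The schemes (KDB) and (KS) are rectilinear.

### 3.2 Butterfly Relaxations and Wing Schemes

As in the unified framework of [7], we allow a general profile in (B).

**Definition 3.3.** A *wing scheme* is given by

$$a,b\ge-\bar r_k,\qquad \varphi\big(b-w_k(a),\,a-w_k(b)\big)\le0,$$

where $\bar r_k\ge0$ and $w_k$ is $C^1$, concave and non-decreasing. For some $s_k\in[0,1)$, $w_k$ is affine on $(-\infty,s_k]$ and $w_k(s_k)=s_k$. We require

$$\kappa_k:=w_k'(s_k)<1,\qquad W_k:=w_k(1)>0,\qquad s_k,\kappa_k,\bar r_k\to0.$$

Since $w_k(0)=s_k(1-\kappa_k)\ge0$, concavity gives

$$0\le w_k'\le\kappa_k,\qquad W_k\le s_k+\kappa_k,\qquad 0<w_k(a)\le\max(1,a)\,W_k\quad(a>0). \tag{4}$$

Thus $\mathcal C\subseteq S_k$ and $w_k\to0$ locally uniformly, so a wing scheme is a pairwise scheme.

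In (B), $\theta$ is $C^1$, concave, non-decreasing and linear on $\mathbb R_-$, with $\theta(0)=0$ and $\theta(+\infty)=1$. If all parameters tend to zero and $0<t_k=o(r_k)$, then (B) is a wing scheme for large $k$, with

$$\kappa_k=\theta'(0)\,t_k/r_k,\qquad W_k=s_k+(1+o(1))\,t_k. \tag{5}$$

**Lemma 3.1.** *In a wing scheme, every $z=(a,b)\in S_k$ has one of three types.*

- *Type (H): $a>s_k$, $b=w_k(a)$ and $N_k(z)=\mathbb R_+(-w_k'(a),1)$. Near $z$, the set $S_k$ is described by $b\le w_k(a)$.*
- *Type (G): the same with the coordinates exchanged.*
- *Type (+): every $\nu\in N_k(z)$ satisfies $\nu\le0$ and $\nu_1(a+\bar r_k)=\nu_2(b+\bar r_k)=0$.*

*Proof.* Put $F_1=b-w_k(a)$ and $F_2=a-w_k(b)$. The function $\varphi(F_1,F_2)$ has the sign of $\min(F_1,F_2)$. Where it vanishes, its gradient is $F_2\nabla F_1+F_1\nabla F_2$.

The function $a-w_k(w_k(a))$ is strictly increasing and vanishes at $s_k$. So $F_1=0<F_2$ means that $b=w_k(a)$ and $a>s_k$. The bounds are then inactive by (4), which gives type (H). The case $F_2=0<F_1$ is symmetric. In all other cases only the bounds contribute to $N_k(z)$. □

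The next lemma separates a KKT equation into a part with M-stationary signs and an error caused by the slope of the wings.

**Lemma 3.2.** *Let $x^k\to x^*$ be KKT points of a wing scheme. Along a subsequence, there are a system (2), written as (1), vectors $\lambda^k\in\Lambda$ and a set $T\subseteq E$ with the following properties. Here $M_k=\max_{j\in T}\lambda^k_j$, and $M_k=0$ if $T=\emptyset$.*

*(i) $\nabla f(x^k)+\nabla c(x^k)\lambda^k=O(\kappa_kM_k)$.*

*(ii) The signs of $\lambda_j^k$ and $c_j(x^k)$ do not depend on $k$, and $\lambda_j^kc_j(x^k)\ge0$.*

*(iii) For $j\in T$, we have $\lambda_j^k\ge0$, $c_j(x^k)>0$ and $c_j(x^k)\ge s_k$. The equations $G_i=0$ and $H_i=0$ outside $T$ have non-positive multipliers.*

*(iv) $\operatorname{res}(x^k)=O(W_k+\bar r_k)$.*

*Proof.* Pass to a subsequence on which each pair has a fixed type. Put $i$ in $P_H$ if it has type (H) or lies in $\mathcal I^{+0}$. Define $P_G$ symmetrically, and put the remaining indices in $P_+$. This is a partition, because type (H) forces $H_i(x^*)=0$ and type (G) forces $G_i(x^*)=0$. Let $T$ index the equations of the pairs of types (H) and (G). Keep the KKT multipliers of $g$ and $h$.

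For type (H), write $\nu_i=\mu(-w_k'(G_i),1)$ and give $H_i$ the multiplier $\mu\ge0$. The omitted term is $O(\kappa_k\mu)$. The value $H_i(x^k)=w_k(G_i(x^k))$ is positive, at least $s_k$, and $O(W_k)$.

For type (+) with $i\in\mathcal I^{+0}$, we have $\nu_{i1}=0$ and $F_2>0$ for large $k$. Hence $-\bar r_k\le H_i(x^k)\le w_k(G_i(x^k))$. Give $H_i$ the multiplier $\nu_{i2}\le0$, which vanishes unless $H_i(x^k)=-\bar r_k$. The indices in $P_G$ are treated symmetrically.

For $i\in P_+$, give $-G_i$ and $-H_i$ the multipliers $-\nu_{i1}$ and $-\nu_{i2}$. Each of these functions is at most $\bar r_k$ at $x^k$, with equality if its multiplier is non-zero. A further subsequence fixes all signs. □

## 4 Theoretical Properties

### 4.1 Convergence

We first show that quasinormality suffices. The idea of bounding multipliers through the signs of the constraints is used for augmented Lagrangian methods in [1].

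**Theorem 4.1.** *Every limit point of a wing scheme that satisfies MPCC-quasinormality is M-stationary.*

*Proof.* Apply Lemma 3.2 and let $Z=\{j\mid c_j(x^k)=0\}$, which is disjoint from $T$. By Carathéodory's lemma, we may change $\lambda_Z^k$ so that the gradients $\nabla c_j(x^k)$, $j\in Z\cap\operatorname{supp}\lambda^k$, are linearly independent. This keeps $\lambda^k\in\Lambda$ and leaves $\nabla c(x^k)\lambda^k$ and $M_k$ unchanged.

Suppose that $|\lambda^k|\to\infty$ and $\lambda^k/|\lambda^k|\to\bar\lambda$ along a subsequence. Since $M_k\le|\lambda^k|$ and $\kappa_k\to0$, property (i) shows that $\bar\lambda$ is abnormal. By (ii), $\bar\lambda_jc_j(x^k)>0$ for $j\in\operatorname{supp}\bar\lambda\setminus Z$.

For large $k$, linear independence provides $d^k$ with $\nabla c_j(x^k)^Td^k=\bar\lambda_j$ for all $j\in Z\cap\operatorname{supp}\bar\lambda$. If $\epsilon_k>0$ is small enough, the points $y^k=x^k+\epsilon_kd^k$ tend to $x^*$ and satisfy $\bar\lambda_jc_j(y^k)>0$ on the whole support of $\bar\lambda$. This contradicts quasinormality.

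So $\{\lambda^k\}$ is bounded, and (i) gives $-\nabla f(x^*)\in K(x^*)\subseteq K_M(x^*)$. □

The following problems show that MPCC-RCRCQ cannot replace quasinormality. Given integers $d_1>d_2\ge1$ and constants $D,L>0$, put $\eta=d_2/d_1$ and consider

$$\begin{aligned}\min_{x\in\mathbb R^4}\ \ &x_1-x_2-Dx_3\\ \text{s.t. }\ &x_4-x_2\le0,\qquad x_3^{d_1}-L^{d_1}x_4^{d_2}\le0,\\ &0\le x_1\perp x_2\ge0,\qquad 0\le1\perp x_3\ge0,\qquad 0\le1\perp x_4\ge0.\end{aligned} \tag{P}$$

**Lemma 4.1.** *The origin satisfies MPCC-RCRCQ for (P) and is not M-stationary. Suppose that a wing scheme satisfies*

$$Ls_k^\eta<W_k\qquad\text{and}\qquad DL\eta\,\kappa_k\ge s_k^{1-\eta} \tag{6}$$

*for infinitely many $k$. Then, for all large such $k$, $(R_k)$ has a local minimizer $x^k$ at which LICQ holds, and $x^k\to0$.*

*Proof.* Every family (3) contains the gradients of $x_3$ and $x_4$. Modulo these two vectors all constraint gradients are constant, so MPCC-RCRCQ holds. The first two components of the stationarity equation force the multiplier of the first pair to be $(-1,1+\lambda_1^g)$, which is not in $N(0,0)$.

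Take a large $k$ satisfying (6) and omit it from the parameters. We have $\kappa>0$: this follows from (6) if $s>0$, and from $W>0$ if $s=0$. Define

$$\Gamma(a)=w(a)-a+D\min\{Lw(a)^\eta,\,W\},\qquad a\in[s,1].$$

By (6), the right derivative of $\Gamma$ at $s$ is $\kappa-1+DL\eta\kappa s^{\eta-1}>0$ if $s>0$, and it is $+\infty$ if $s=0$. So a maximizer $a_k$ of $\Gamma$ satisfies $a_k>s$. From $\Gamma(a_k)\ge\Gamma(s)\ge0$ we get $a_k\le(1+D)W<1$. Moreover $w'(a_k)>0$, since otherwise $\Gamma'(a_k)=-1$. Therefore $b_k:=w(a_k)$ lies in $(0,W)$.

The point

$$x^k=\big(a_k,\ b_k,\ \min\{Lb_k^\eta,W\},\ b_k\big)$$

is feasible for $(R_k)$ and tends to $0$. Every feasible $x$ near $x^k$ satisfies

$$0<x_4\le x_2\le w(x_1),\qquad x_3\le\min\{Lx_4^\eta,W\}.$$

Hence $f(x)\ge-\Gamma(x_1)\ge f(x^k)$, so $x^k$ is a local minimizer.

Up to positive factors, the active gradients at $x^k$ are among

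$$(-w'(a_k),1,0,0),\quad(0,-1,0,1),\quad\big(0,0,d_1(x_3^k)^{d_1-1},-d_2L^{d_1}b_k^{d_2-1}\big),\quad(0,0,1,0).$$

These vectors are linearly independent. So LICQ holds, and $x^k$ is a KKT point. □

**Theorem 4.2.** *Consider (P) with $d_1=2$ and $d_2=D=L=1$. For every wing scheme with $s_k=0$, the origin is a limit point that satisfies MPCC-RCRCQ and is not M-stationary. This covers (B) with $s_k=0$, for every $\theta$, every $0<t_k=o(r_k)$ and every $\bar r_k\to0$.*

*Proof.* Condition (6) holds when $s_k=0$, so Lemma 4.1 applies. □

### 4.2 Convergence of the Shifted Relaxations

We now show that a large enough shift restores convergence under a constant rank condition. One of the two cases assumes MFCQ for the constraints active at $x^*$ in

$$g(x)\le0,\qquad h(x)=0,\qquad G(x)\ge0,\qquad H(x)\ge0. \tag{7}$$

**Theorem 4.3.** *Let $x^*$ be a limit point of a wing scheme at which partition-wise CRSC holds, and put $\delta_k=W_k+\bar r_k$. Then $x^*$ is M-stationary in each of the following cases.*

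*(a) The constraints are $C^2$, system (7) satisfies MFCQ at $x^*$, and $\delta_k^2=o(s_k)$.*

*(b) The constraints are analytic and $\kappa_k\delta_k=o(s_k)$.*

*Proof.* Both hypotheses force $s_k>0$ for large $k$, because $0<W_k\le s_k+\kappa_k$. Apply Lemma 3.2, and then Lemma 2.1 to the resulting system. By (iv) and Lemma 2.1(b),

$$u^k:=c_B(x^k)=O(\delta_k).$$

It suffices to prove that $\kappa_kM_k\to0$. Indeed, (i) then shows that the vectors $\nabla c(x^k)\lambda^k\in K(x^k)$ tend to $-\nabla f(x^*)$, and CCP gives $-\nabla f(x^*)\in K(x^*)$.

(a) Suppose that $|\lambda^k|\to\infty$ and $\lambda^k/|\lambda^k|\to\bar\lambda$ along a subsequence. By (i), $\bar\lambda$ is abnormal. If $\bar\lambda_T=0$, then by (iii) it yields a non-zero abnormal vector for (7), contrary to MFCQ. So $\bar\lambda_{j_0}>0$ for some $j_0\in T$. By (ii), (iii) and Lemma 2.1(a),

$$\bar\lambda_{j_0}s_k\le\bar\lambda^Tc(x^k)=\bar\lambda_J^T\Psi(u^k)=O(|u^k|^2)=O(\delta_k^2).$$

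This contradicts $\delta_k^2=o(s_k)$. Hence $M_k$ is bounded and $\kappa_kM_k\to0$.

(b) Since $T\subseteq J$, properties (ii) and (iii) give the first inequality in

$$s_kM_k\le(\lambda_J^k)^T\Psi(u^k)\le2|u^k|\,|\nabla\Psi(u^k)\lambda_J^k|\le C'\delta_k(1+\kappa_kM_k).$$

The second is Lemma 2.2. The third holds for some constant $C'$ by Lemma 2.1(c) and (i). Multiplying by $\kappa_k/s_k$ gives $\kappa_kM_k\le o(1)(1+\kappa_kM_k)$, so $\kappa_kM_k\to0$. □

The next result shows that both thresholds are sharp when $\bar r_k=O(W_k)$, the second one for power laws. Polynomial data and the stronger condition MPCC-RCRCQ do not improve them.

**Theorem 4.4.** *In each of the following cases, some problem (P) has a limit point that satisfies MPCC-RCRCQ and is not M-stationary.*

*(a) The scheme is a wing scheme for which $W_k^2=o(s_k)$ fails. One can then take $(d_1,d_2)=(2,1)$, and (7) satisfies MFCQ at the limit.*

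*(b) The scheme is (B) with $t_k=r_k^\alpha$, $s_k=r_k^\gamma$ and $\alpha>1$, where either $\gamma>2\alpha-1$, or $\gamma=2\alpha-1$ and $\alpha$ is rational.*

*Proof.* By Lemma 4.1, it is enough to verify (6).

(a) There is $A>0$ with $s_k\le AW_k^2$ for infinitely many $k$. For large such $k$, (4) gives $\kappa_k\ge W_k-s_k\ge W_k/2$. Take $\eta=1/2$, $L=1/(2\sqrt A)$ and $D=8A$. Then

$$L\sqrt{s_k}\le W_k/2,\qquad DL\eta\,\kappa_k\ge\sqrt A\,W_k\ge\sqrt{s_k}.$$

The direction $(1,2,1,1)$ strictly satisfies every linearized active inequality of (7), so MFCQ holds.

(b) The assumption provides a rational $\eta$ with $\alpha\le\gamma\eta\le\gamma-\alpha+1$. In particular $0<\eta<1$. Take $L=1/2$ and $D=2/(\eta\,\theta'(0))$. Since $\gamma>\alpha$, (5) gives $W_k/t_k\to1$. So, for large $k$,

$$Ls_k^\eta\le t_k/2<W_k,\qquad DL\eta\,\kappa_k=r_k^{\alpha-1}\ge s_k^{1-\eta}.\qquad\square$$

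For (B) with $\bar r_k=O(s_k+t_k)$, both $W_k$ and $\delta_k$ have the order of $s_k+t_k$. The conditions of Theorem 4.3 then read $t_k^2=o(s_k)$ and $t_k^2/r_k=o(s_k)$. This proves the two middle rows of Table 1.

### 4.3 Schemes that Converge under Cone Continuity

We turn to schemes of arbitrary shape. Fix a $C^\infty$ function $\chi$ supported in $[-\frac14,\frac14]$ and equal to $1$ near $0$. If $0<y_{j+1}\le y_j/2$ for all $j$, the functions $y\mapsto\chi(y/y_j-1)$ have disjoint supports. We use the fact that a series of smooth functions with disjoint supports is smooth if its terms tend to zero in every $C^\ell$ norm.

**Theorem 4.5.** *For a pairwise scheme, the following are equivalent.*

*(i) The scheme is rectilinear.*

*(ii) For every (MPCC), each limit point that satisfies MPCC-CCP is M-stationary.*

*(iii) Statement (ii) holds for problems with a linear objective, $C^\infty$ constraints, and $(n,p,m,q)=(3,1,0,2)$.*

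The implication from (i) to (ii) is essentially the argument of [16]. The converse is the new part.

*Proof.* Under (i), KKT points $x^k\to x^*$ satisfy $-\nabla f(x^k)\in K_M(x^k)$ for large $k$. This gives (ii), which contains (iii).

Suppose that (i) fails. For $k$ in an infinite set, there are then points $z^k=(a_k,b_k)\in S_k$ tending to some $\bar z\in\mathcal C$, and vectors $\nu^k\in N_k(z^k)\setminus N(\bar z)$. Exchanging the two coordinates in the scheme amounts to exchanging $G$ and $H$ in the problem. After such an exchange and passing to a subsequence, we are in one of two cases.

1. $\bar z=(\bar a,0)$ with $\bar a>0$. Set $\beta=0$.
2. $\bar z=0$ and $|\nu_2^k|\ge|\nu_1^k|$. Set $\beta=1$.

In both cases $b_k\to0$ and $\nu_1^k\ne0$. After scaling and taking a further subsequence,

$$\nu^k=(\tau,\sigma\beta_k),\qquad \tau,\sigma\in\{-1,1\},\qquad\beta_k\ge\beta.$$

Choose increasing indices $k_j$ in this subsequence with $|b_{k_j}|\le2^{-j^2}$ and $(2^{-j},0)\in S_{k_j}$. The function

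$$\psi(y)=\sum_{j\ge1}b_{k_j}\,\chi(2^jy-1)$$

is $C^\infty$, because the $C^\ell$ norm of its $j$-th term is $O(2^{j\ell-j^2})$. It satisfies $\psi(0)=0$, $\psi(2^{-j})=b_{k_j}$ and $\psi'(2^{-j})=0$. Consider

$$\min\ -\tau x_1-\sigma\beta x_2\quad\text{s.t.}\quad\sigma(\psi(x_3)-x_2)\le0,\quad0\le x_1\perp x_2\ge0,\quad0\le x_3\perp0\ge0.$$

The point $(a_{k_j},b_{k_j},2^{-j})$ is feasible for $(R_{k_j})$, and the inequality is active there. It is a KKT point, since

$$(-\tau,-\sigma\beta,0)+(\beta_{k_j}-\beta)(0,-\sigma,0)+(\nu^{k_j},0)=0.$$

These points tend to $x^*=(\bar z,0)$.

The second pair contributes the whole $x_3$-axis to $K_M(x)$. Hence, for every $x$,

$$K_M(x)=\big(N(\bar z)+\mathbb R_+(0,-\sigma)\big)\times\mathbb R.$$

This set does not depend on $x$, and it is closed as a finite union of polyhedral cones. So MPCC-CCP holds at $x^*$.

M-stationarity would require $(\tau,\sigma(\beta+\lambda))\in N(\bar z)$ for some $\lambda\ge0$. In case 1 this fails because $\tau\ne0$. In case 2 it fails because this vector lies in the same open quadrant as $\nu^k$. Thus (iii) is false. □

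For wing schemes, the same obstruction already occurs under MPCC-RCRCQ. This gives the last row of Table 1.

**Theorem 4.6.** *For a wing scheme, the following are equivalent.*

*(i) $\kappa_k=0$ for all large $k$, that is, the scheme is eventually (KS) with lower bounds $-\bar r_k$.*

*(ii) For every (MPCC) with $C^\infty$ data, each limit point that satisfies MPCC-RCRCQ is M-stationary.*

*Proof.* Under (i), the scheme is rectilinear by Lemma 3.1. As MPCC-RCRCQ implies MPCC-CCP, Theorem 4.5 gives (ii).

Suppose that $\kappa_k>0$ infinitely often. For these $k$, choose $a_k\in(s_k,1)$ with $a_k\to0$ and $w_k'(a_k)>0$. Then $b_k=w_k(a_k)$ lies in $(0,W_k)$. Pass to a subsequence in which each $b_k$ is at most half of the preceding one, and sum over it to define the $C^\infty$ function

$$\psi(y)=\sum_ke^{-1/b_k}\,(y-b_k)\,\chi(y/b_k-1). \tag{8}$$

It vanishes at $0$ and has a simple zero at each $b_k$. Consider

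$$\min\ x_1-x_2\quad\text{s.t.}\quad x_3-x_2\le0,\quad\psi(x_3)=0,\quad0\le x_1\perp x_2\ge0,\quad0\le1\perp x_3\ge0.$$

Modulo the gradient of $x_3$, all constraint gradients are constant, so MPCC-RCRCQ holds at the origin. As in Lemma 4.1, the origin is not M-stationary.

The point $x^k=(a_k,b_k,b_k)$ is feasible for $(R_k)$. Feasible points near it satisfy $x_3=b_k\le x_2\le w_k(x_1)$. Hence $x_1\ge a_k$ and $f(x)\ge x_1-w_k(x_1)\ge f(x^k)$, so $x^k$ is a local minimizer. The active gradients are non-zero multiples of

$$(-w_k'(a_k),1,0),\qquad(0,-1,1),\qquad(0,0,1),$$

which are linearly independent. So $x^k$ is a KKT point, and $x^k\to0$. □

For the usual choices of $\theta$, even weak stationarity can be lost, at a point with no biactive pair.

**Example 4.1.** Take (B) with $0<t_k=o(r_k)$ and $\theta'>0$, for instance $\theta(z)=z/(1+z)$ on $\mathbb R_+$. Define $\psi$ by (8) with $b_k=W_k$, again along a subsequence in which each term is at most half of the preceding one. Consider

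$$\min\ x_1\quad\text{s.t.}\quad\psi(x_2)=0,\quad0\le x_1\perp x_2\ge0.$$

Near $(1,W_k)$, the feasible set of $(R_k)$ is $\{x_1\ge1,\ x_2=W_k\}$. So $(1,W_k)$ is a local minimizer, and LICQ holds there because $w_k'(1)>0$. The limit $(1,0)$ satisfies MPCC-RCRCQ. It is not weakly stationary, since all active gradients at $(1,0)$ have first component zero.

## 5 Concluding Remarks

The butterfly relaxation with $t=o(r)$ has M-stationary limits under MPCC-quasinormality. Without a shift, it has no such guarantee under any condition implied by MPCC-RCRCQ. The reason is that a vanishing slope, multiplied by an unbounded multiplier, can survive in the limit. Theorem 4.5 shows that under MPCC-CCP every non-rectilinear pairwise scheme can fail.

The shift, introduced in [15] for practical reasons, removes the defect on two large classes of problems. For example, $s=t=r^{3/2}$ with $\bar r=0$ meets both thresholds of Theorem 4.3.

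Some cases remain open. For analytic data, we proved necessity only for power laws, and not on the line $\gamma=2\alpha-1$ when $\alpha$ is irrational. Our necessary and sufficient conditions also differ when $\bar r$ is much larger than $s+t$. Schemes that couple the pairs, add variables or relax $g$ and $h$ are outside Definition 3.1.
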